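\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Worst-case efficiency of generalized permutation tests]{The worst-case efficiency of generalized permutation tests in Gaussian linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The generalized permutation tests of Roach and Valdar remain exact when the null model is not exchangeable. Their cost in power is determined here for a single regression coefficient in a Gaussian model whose known covariance matrix has condition number at most $\kappa$. For fixed $\kappa$ and local alternatives, the asymptotic power of the most powerful generalized permutation test is derived, with no further assumption on the correlations or the covariate. If the covariate is centered and the observations have equal variances, no power is lost asymptotically relative to the Neyman--Pearson test. For every centered covariate, the Pitman efficiency is at least $\kappa^{-3/2}$. Its infimum over centered covariates and covariance matrices is shown to be $(2/\sqrt{\pi}+o(1))\,\kappa^{-3/2}\sqrt{\log\kappa}$ as $\kappa\to\infty$, and $1-(3/8+o(1))(\kappa-1)^2$ as $\kappa\to1$. For large $\kappa$, an asymptotically least favorable design is a two-sample mixed model in which ordinary least squares is fully efficient.
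\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

\subsection{Introduction}

A classical argument for permutation tests is that they cost nothing in large samples. The most powerful permutation test was identified by \cite{LehmannStein}, and \cite{Hoeffding} showed that in standard normal problems permutation tests are asymptotically as powerful as their parametric counterparts. Both results require an exchangeable null model.

\cite{RoachValdar} remove this requirement by weighting each rearrangement of the data by its null density. They derive the most powerful of the resulting generalized permutation tests and apply it to linear mixed models. They also observe that it can be less powerful than the Neyman--Pearson test, and give a criterion for the two to coincide. The size of the loss is not determined. Since their test is optimal in its class, this loss limits what any other choice of statistic or sampling scheme within the class can achieve.

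Later work leaves this question open. \cite{Berrett} use density-weighted permutations to test conditional independence. \cite{Ramdas} allow arbitrary distributions on the permutations, and \cite{KimKim} give conditions under which such tests have optimal local power; in both of these works the null model is exchangeable. The closest mathematical precedents concern independent observations. \cite{HanNilesWeed} and \cite{LiangHan} show that a shuffled vector of independent, non-identically distributed coordinates stays, under suitable conditions, within bounded $\chi^2$-divergence of an i.i.d.\ sample. For i.i.d.\ pairs, \cite{Harchaoui} show that the conditional mean of an additive statistic, given the two marginal empirical distributions, is additive to first order. In a mixed model the observations are correlated, the permutation weights do not factor, and these results do not directly apply.

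In this paper the loss is determined for the Gaussian linear model with a known covariance matrix of bounded condition number. The first section ends with notation and some standard facts. The second section shows that the conditional mean of a linear statistic, given the order statistics, is asymptotically a sum $\sum_i h(Y_i)$, whatever the pattern of correlation. This is similar in spirit to the Boltzmann--Gibbs principle of \cite{BroxRost}, the conserved quantities being the additive symmetric statistics. In the third section the local asymptotic power function is derived. It follows that Hoeffding's conclusion survives correlation if the variances are equal and the covariate is centered.

The final section asks, in the manner of \cite{HodgesLehmann}, for the worst efficiency $e(\kappa)$ over all centered covariates and all covariance matrices of condition number at most $\kappa$. A lower bound and a matching example give
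$$ e(\kappa)\sim\frac{2}{\sqrt{\pi}}\,\frac{\sqrt{\log\kappa}}{\kappa^{3/2}}\qquad(\kappa\to\infty). $$
By comparison, the correctly calibrated test based on ordinary least squares always has efficiency at least $4\kappa/(\kappa+1)^2$, by the Kantorovich inequality \citep{Watson}. Thus for large $\kappa$ the worst case of the best generalized permutation test is worse than that of a statistic which ignores the covariance. The bounds on $e(\kappa)$ concern an explicit finite-dimensional quantity. Its interpretation in terms of power is proved for $n\to\infty$ with $\kappa$ fixed, and no rate of convergence in $n$ is claimed.

\subsection{Preliminaries}

Let $Y\sim N(\beta x,\Sigma)$ in $\mathbb{R}^n$, with density $g_\beta$, where $x\neq0$ and the positive definite matrix $\Sigma$ are known. The hypothesis $\beta=0$ is tested against $\beta>0$ at level $\alpha\in(0,1)$. The condition number of $\Sigma$ is the ratio of its largest to its smallest eigenvalue. Write $\sigma_i^2=\Sigma_{ii}$ and
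$$ u=\Sigma^{-1}x,\qquad L=u\T Y,\qquad \cI=\Var L=x\T\Sigma^{-1}x. $$
Let $\phi$, $\Phi$ and $z_\alpha$ be the standard normal density, distribution function and upper $\alpha$-quantile. Since $g_\beta/g_0=\exp(\beta L-\beta^2\cI/2)$, the Neyman--Pearson test has power $\Phi(\beta\sqrt{\cI}-z_\alpha)$.

\begin{definition}[Roach and Valdar]
A function $\varphi:\mathbb{R}^n\to[0,1]$ is a {\em generalized permutation test} at level $\alpha$ if
$$ \sum_{\pi\in\mathfrak{S}_n}g_0(\pi y)\varphi(\pi y)=\alpha\sum_{\pi\in\mathfrak{S}_n}g_0(\pi y)\quad\text{a.e.} $$
\end{definition}

Let $\cT$ be the $\sigma$-field generated by the order statistics of $Y$. Given $\cT$, each rearrangement $\pi y$ has probability proportional to $g_\beta(\pi y)$, so the definition says that $\Ex_0[\varphi\mid\cT]=\alpha$. By the Neyman--Pearson lemma on each set of rearrangements, the most powerful such test $\varphi^*$ rejects when $L$ exceeds its conditional upper $\alpha$-quantile under the null, and randomizes at that quantile. Its power will be expressed through the following quantity.

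\begin{definition}
The {\em permutation information} is
$$ \cJ=\inf_h\ \Var_0\Big(L-\sum_{i=1}^n h(Y_i)\Big), $$
where $h$ ranges over the functions with $\Ex_0h(Y_i)^2<\infty$ for all $i$.
\end{definition}

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the $L^2$-norm of a random variable, and $\preceq$ is the positive semidefinite order. The orthonormal Hermite polynomials are denoted $H_k$, so that $H_k'=\sqrt{k}H_{k-1}$. The correlation matrix of $\Sigma$ is $R$, and $R^{\circ k}$ is its $k$-th entrywise power. The next lemma is standard.

\begin{lemma}\label{lem:mehler}
Let $Y\sim N(\mu,\Sigma)$, where $\Sigma$ has condition number at most $\kappa$. Let $f_i(y)=\sum_{k}c_{ki}H_k((y-\mu_i)/\sigma_i)$ with $\sum_k c_{ki}^2<\infty$, and put $c_k=(c_{k1},\ldots,c_{kn})\T$. Then:
\begin{itemize}
\item[a)] $\Var\sum_if_i(Y_i)=\sum_{k\geq1}c_k\T R^{\circ k}c_k$.
\item[b)] $\kappa^{-1}\sum_i\Var f_i(Y_i)\leq\Var\sum_if_i(Y_i)\leq\kappa\sum_i\Var f_i(Y_i)$.
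\end{itemize}
\end{lemma}
\begin{proof}
Statement a) is Mehler's formula. The $\sigma_i^2$ lie between the extreme eigenvalues of $\Sigma$, so $\kappa^{-1}I\preceq R\preceq\kappa I$. By the Schur product theorem, entrywise multiplication by $R$ preserves the order $\preceq$, and it fixes $I$. The same bounds therefore hold for every $R^{\circ k}$, which gives b).
\end{proof}

Three other standard facts will be used. The first is the Gaussian Poincar\'e inequality: $\Var f(X)\leq\Ex[\nabla f\T\Cov(X)\nabla f]$ for Gaussian $X$ and locally Lipschitz, square integrable $f$. The second is hypercontractivity: $(\Ex Q^4)^{1/2}\leq3^d\Ex Q^2$ for a polynomial $Q$ of degree at most $d$ in Gaussian variables \citep{Janson}.

The third concerns Stein's equation. For a polynomial $f$ and $X\sim N(a,b)$ with $b\geq1$, there is a unique polynomial $k=K_{a,b}f$ with
\begin{equation}\label{eq:stein}
(y-a)k(y)-bk'(y)=f(y)-\Ex f(X),\quad\text{and}\quad \Ex k(X)^2\leq\Var f(X).
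\end{equation}
Indeed, in the variable $(y-a)/\sqrt b$, the operator $K_{a,b}$ sends $H_j$ to $H_{j-1}/\sqrt{jb}$ and constants to zero. It lowers the degree by one, and the coefficients of $k$ are linear in those of $f$ and polynomial in $a$ and $b$.

\section{Conditioning on the Order Statistics}

\subsection{Independent Observations}

If the product of a function with the joint density changes sign under a transposition of two coordinates, then the function has conditional mean zero given $\cT$. Averaging such functions over all pairs of coordinates gives the following bound.

\begin{lemma}\label{lem:swap}
Let $Y_1,\ldots,Y_n$ be independent with positive continuous densities $p_i$. For $M\geq4$, put $\underline p_i=\min_{[-M,M]}p_i$ and $N=\sum_j\underline p_j$. Let $q_1,\ldots,q_n$ be continuous functions that vanish outside $[-M,M]$ and have integral zero, and put $m=\sum_iq_i$. Then
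$$ \Big\|\Ex\Big[\sum_i\frac{q_i(Y_i)}{p_i(Y_i)}\ \Big|\ \cT\Big]\Big\|^2\leq\frac2N\Big(\int m^2+\sum_i\frac{1}{\underline p_i}\int q_i^2\Big). $$
\end{lemma}
\begin{proof}
Let $r$ be the uniform density on $[-M,M]$, and define
$$ G_{ij}=\frac{q_i(Y_i)r(Y_j)-r(Y_i)q_i(Y_j)}{p_i(Y_i)p_j(Y_j)}. $$
Then $G_{ii}=0$, and $\Ex[G_{ij}\mid\cT]=0$ for $i\neq j$ because the numerator changes sign when $Y_i$ and $Y_j$ are exchanged. The variables $\zeta_{ij}=q_i(Y_j)/p_j(Y_j)$ and $\eta_j=r(Y_j)/p_j(Y_j)-1$ are centered functions of $Y_j$, with
$$ \|\zeta_{ij}\|^2\leq\frac{1}{\underline p_j}\int q_i^2,\qquad\|\eta_j\|^2\leq\frac1{2M\underline p_j}. $$
Put $\lambda_j=\underline p_j/N$ and $D_{ij}=\zeta_{ii}\eta_j-\eta_i\zeta_{ij}$. Since $G_{ij}=\zeta_{ii}-\zeta_{ij}+D_{ij}$,
$$ \sum_i\zeta_{ii}=\sum_{i,j}\lambda_jG_{ij}+\sum_j\lambda_j\frac{m(Y_j)}{p_j(Y_j)}-\sum_{i\neq j}\lambda_jD_{ij}. $$
The first sum on the right has conditional mean zero. The second has second moment at most $\sum_j\lambda_j^2\underline p_j^{-1}\int m^2=N^{-1}\int m^2$. In the third, terms belonging to different unordered pairs $\{i,j\}$ are orthogonal. Its second moment is therefore at most
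$$ 2\sum_{i\neq j}\lambda_j^2\|D_{ij}\|^2\leq2\sum_{i,j}\lambda_j^2\,\frac{4\int q_i^2}{2M\underline p_i\underline p_j}=\frac4{MN}\sum_i\frac1{\underline p_i}\int q_i^2. $$
The result follows since $M\geq4$.
\end{proof}

\subsection{Correlated Observations}

For the rest of this section, let $Y\sim N(\mu,\Sigma)$ and $L=u\T Y$, where
\begin{equation}\label{eq:setting}
2I\preceq\Sigma\preceq2\kappa I,\qquad|\mu|\leq B,\qquad|u|\leq B.
\end{equation}
The numbers $\kappa$ and $B$ are fixed, while $\mu$, $\Sigma$ and $u$ may vary arbitrarily with $n$. Constants $C$ depend only on $\kappa$, $B$ and any subscripts shown.

Write $Y=S+Z$, where $S\sim N(\mu,A)$ and $Z\sim N(0,I)$ are independent and $A=\Sigma-I$. Given $S$, the $Y_i$ are independent with densities $p_i=\phi(\cdot-S_i)$. Before Lemma \ref{lem:swap} can be used, the fluctuations due to $S$ must be transferred to $Z$.

Let $F=\sum_if_i(Y_i)$, where the $f_i$ are polynomials with $\Ex f_i(Y_i)=0$. Define
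\begin{gather*}
\bar f_i(s)=\Ex f_i(s+Z_i),\qquad k_i=K_{\mu_i,A_{ii}}\bar f_i,\qquad V_i=\sum_jA_{ij}k_j(S_j),\\
U_i(y)=(K_{S_i,1}f_i)(y)+V_i,\\
W_i=-\frac{(U_ip_i)'(Y_i)}{p_i(Y_i)}=f_i(Y_i)-\bar f_i(S_i)+V_iZ_i,\qquad W=\sum_iW_i.
\end{gather*}
All of these objects are linear in $F$. Given $S$, the $W_i$ are independent and centered.

\begin{lemma}\label{lem:transfer}
With this notation:
\begin{itemize}
\item[a)] $\Ex[W\mid Y]=F$.
\item[b)] $\sum_i\Ex\big[V_i^2+W_i^2+U_i(Y_i)^2\big]\leq C\|F\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
For bounded measurable $\Psi$, the function $\bar\Psi(s)=\Ex\Psi(s+Z)$ is smooth, with bounded gradient $\Ex[Z\Psi(s+Z)]$. By (\ref{eq:stein}) and Gaussian integration by parts in $S$,
$$ \Ex\big[\bar f_j(S_j)\bar\Psi(S)\big]=\Ex\big[k_j(S_j)(A\nabla\bar\Psi(S))_j\big]. $$
Summing over $j$ gives $\Ex[\sum_j\bar f_j(S_j)\Psi(Y)]=\Ex[V\T Z\,\Psi(Y)]$, which proves a).

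By (\ref{eq:stein}), Jensen's inequality and Lemma \ref{lem:mehler},
$$ \sum_j\Ex k_j(S_j)^2\leq\sum_j\Ex f_j(Y_j)^2\leq\kappa\|F\|^2. $$
Since $A\preceq2\kappa I$, this bounds $\sum_i\Ex V_i^2$, and then $\sum_i\Ex W_i^2$. Finally (\ref{eq:stein}), applied given $S$, shows that $\Ex U_i(Y_i)^2\leq\Ex W_i^2$.
\end{proof}

Let $T_k=n^{-1/2}\sum_iY_i^k$, and let $\Pi_d$ be the orthogonal projection in $L^2$ onto the span of $1,T_1,\ldots,T_d$. The pairs $(\mu_i,\sigma_i)$ lie in a fixed compact set, on which the covariance matrix of $(Y_i,\ldots,Y_i^d)$ is continuous and positive definite. Hence by Lemma \ref{lem:mehler},
\begin{equation}\label{eq:gram}
C_d^{-1}I\preceq\Cov(T_1,\ldots,T_d)\preceq C_dI.
\end{equation}

\begin{proposition}\label{prop:additive}
Under (\ref{eq:setting}),
$$ \lim_{d\to\infty}\limsup_{n\to\infty}\big\|\Ex[L\mid\cT]-\Pi_dL\big\|=0. $$
\end{proposition}
\begin{proof}
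Put $F_d=L-\Pi_dL$. The norm in question is $\|\Ex[F_d\mid\cT]\|$. It equals the distance from $\Ex[L\mid\cT]$ to the range of $\Pi_d$, so it is non-increasing in $d$. If the statement fails, there are therefore $\varepsilon>0$ and a subsequence of values of $n$ along which
\begin{equation}\label{eq:contra}
\liminf_n\|\Ex[F_d\mid\cT]\|\geq3\varepsilon\quad\text{for every }d.
\end{equation}
Pass to a further subsequence along which $\|F_d\|^2$ has a limit $v_d$ for every $d$. The $v_d$ decrease to some $v_\infty\geq0$, and by orthogonality
\begin{equation}\label{eq:cauchy}
\lim_n\|F_d-F_{d'}\|^2=|v_d-v_{d'}|.
\end{equation}
By (\ref{eq:gram}), $F_d=\sum_if_i(Y_i)$ with
\begin{equation}\label{eq:form}
f_i(y)=u_iy-n^{-1/2}h(y)-c_i,
\end{equation}
where the $c_i$ are centering constants and $h$ is a polynomial of degree at most $d$ with coefficients bounded by $C_d$.

{\em Step 1: truncation.} For $M\geq4$, let $\chi:\mathbb{R}\to[0,1]$ be smooth, equal to one on $[-M/2,M/2]$ and zero outside $[-M,M]$, with $|\chi'|\leq1$. For any $F$ as in Lemma \ref{lem:transfer}, put
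$$ q_i=-(\chi U_ip_i)',\qquad\widetilde W_i=\frac{q_i(Y_i)}{p_i(Y_i)}=\chi(Y_i)W_i-\chi'(Y_i)U_i(Y_i), $$
and let $m=\sum_iq_i$ and $\widetilde W=\sum_i\widetilde W_i$. Given $S$, the differences $W_i-\widetilde W_i$ are independent and centered, so
\begin{equation}\label{eq:trunc}
\|W-\widetilde W\|^2\leq2\sum_i\Ex\big[W_i^2+U_i(Y_i)^2;\ |Y_i|>M/2\big]\leq C\|F\|^2.
\end{equation}
When $F=F_d$, the variables $W_i$ and $U_i(Y_i)$ are polynomials of degree at most $d$ in $(S,Z)$. By the Cauchy--Schwarz inequality and hypercontractivity, for arbitrary events $E_i$,
\begin{equation}\label{eq:ui}
\sum_i\Ex\big[W_i^2+U_i(Y_i)^2;\ E_i\big]\leq C_d\max_i\Prob(E_i)^{1/2}.
\end{equation}

Choose $d_0$ with $C(v_{d_0}-v_\infty)\leq\varepsilon^2$, where $C$ is the constant in (\ref{eq:trunc}), which does not depend on $M$. By (\ref{eq:ui}), $M$ can then be chosen so that $\|W-\widetilde W\|\leq\varepsilon$ for $F=F_{d_0}$ and all $n$. This $M$ is fixed from now on. Applying (\ref{eq:trunc}) to $F_d-F_{d_0}$ and using (\ref{eq:cauchy}) gives $\limsup_n\|W-\widetilde W\|\leq2\varepsilon$ for $F=F_d$ and every $d\geq d_0$. Since $\Ex[W\mid\cT]=\Ex[F\mid\cT]$, it follows from (\ref{eq:contra}) that
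\begin{equation}\label{eq:contra2}
\liminf_n\|\Ex[\widetilde W\mid\cT]\|\geq\varepsilon\quad\text{for }F=F_d,\ d\geq d_0.
\end{equation}

{\em Step 2: transpositions.} Let $F=F_d$ and $w_i=|u_i|+n^{-1/2}$, so that $\sum_iw_i^2\leq C$. By (\ref{eq:form}),
\begin{equation}\label{eq:q}
q_i(y)=w_i\theta_i(y,S_i)+V_i\theta_0(y,S_i),
\end{equation}
where each of $\theta_0,\ldots,\theta_n$ is the $y$-derivative of the product of $\chi(y)\phi(y-s)$ with a non-random polynomial in $(y,s)$, of degree at most $d$ and with coefficients bounded by $C_d$. These functions vanish for $|y|\geq M$. They and their first partial derivatives are bounded by $C_{d,M}e^{-s^2/3}$. Since $\underline p_i=\phi(|S_i|+M)\geq C_M^{-1}e^{-2S_i^2/3}$,
$$ \Ex\sum_i\frac1{\underline p_i}\int q_i^2\leq C_{d,M}\sum_i(w_i^2+\Ex V_i^2)\leq C_{d,M}. $$

The sum $N=\sum_j\underline p_j$ has mean at least $2cn$, where $c>0$ depends only on $M$, $\kappa$ and $B$. Its variance is $O(n)$ by Lemma \ref{lem:mehler} applied to $S$, so $\Prob(N<cn)\to0$. This event depends only on $S$, so conditional independence and (\ref{eq:ui}) give $\Ex[\widetilde W^2;N<cn]\to0$. On its complement, apply Lemma \ref{lem:swap} given $S$. Since $\|\Ex[\widetilde W\mid\cT]\|\leq\|\Ex[\widetilde W\mid\cT,S]\|$, comparison with (\ref{eq:contra2}) yields
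\begin{equation}\label{eq:contra3}
\liminf_n\frac1n\Ex\int m^2\geq\frac{c\varepsilon^2}2\quad\text{for }F=F_d,\ d\geq d_0.
\end{equation}

{\em Step 3: the variance of $m$.} By (\ref{eq:q}),
$$ \frac{\partial m(y)}{\partial S_j}=w_j\,\partial_s\theta_j(y,S_j)+V_j\,\partial_s\theta_0(y,S_j)+k_j'(S_j)\sum_iA_{ij}\theta_0(y,S_i). $$
The term $u_jy$ in (\ref{eq:form}) contributes only a constant to $k_j$, so $|k_j'(s)|\leq C_dn^{-1/2}(1+|s|)^d$. The vector with coordinates $\sum_iA_{ij}\theta_0(y,S_i)$ has squared length at most $C_{d,M}n$. By the Poincar\'e inequality, uniformly in $y$,
$$ \Var m(y)\leq C_{d,M}\Ex\max_j(1+|S_j|)^{2d}\leq C_{d,M}\Big(\sum_j\Ex(1+|S_j|)^{4d}\Big)^{1/2}=O(\sqrt n). $$
Write $m_{d,n}=n^{-1/2}\Ex m$. Then (\ref{eq:contra3}) becomes
\begin{equation}\label{eq:contra4}
\liminf_n\int m_{d,n}^2\geq c\varepsilon^2/2\quad\text{for every }d\geq d_0.
\end{equation}

{\em Step 4: the mean of $m$.} By (\ref{eq:q}) and the Cauchy--Schwarz inequality, $m_{d,n}$ and its derivative are bounded by $C_{d,M}$. By the Arzel\`a--Ascoli theorem there is a further subsequence along which, for each $d$, $m_{d,n}$ converges uniformly on $[-M,M]$ to a function $m_d$. For general $F$, since $p_i\leq1$,
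$$ \frac1n\int(\Ex m)^2\leq\sum_i\Ex\int q_i^2\leq\sum_i\Ex\widetilde W_i^2\leq C\|F\|^2. $$
Taking $F=F_d-F_{d'}$ and using (\ref{eq:cauchy}) shows that $(m_d)$ is a Cauchy sequence in $L^2[-M,M]$.

To identify its limit, let $\psi$ be smooth and define the bounded function $\tilde\psi(y)=\int_0^y\psi'\chi$. Two integrations by parts and conditional independence give
$$ \int\psi m=\sum_i\int\tilde\psi'U_ip_i=\sum_i\Ex\big[W_i\tilde\psi(Y_i)\mid S\big]=\Ex\Big[W\sum_j\tilde\psi(Y_j)\ \Big|\ S\Big]. $$
By Lemma \ref{lem:transfer} a), $\int\psi m_{d,n}=n^{-1/2}\Ex[F_d\sum_j\tilde\psi(Y_j)]$. By the definition of $F_d$, any polynomial $Q$ of degree at most $d$ may be subtracted from $\tilde\psi$ here. The density of each $Y_j$ is at most $C$ times the $N(0,4\kappa)$ density $\gamma$. Lemma \ref{lem:mehler} therefore gives
$$ \Big|\int\psi m_d\Big|^2\leq C\inf_{\deg Q\leq d}\int(\tilde\psi-Q)^2\gamma. $$
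The right side tends to zero as $d\to\infty$, because polynomials are dense in $L^2(\gamma)$. Thus $m_d\to0$ in $L^2[-M,M]$, which contradicts (\ref{eq:contra4}).
\end{proof}

\section{Power of the Most Powerful Generalized Permutation Test}

Proposition \ref{prop:additive} concerns only a conditional mean. It holds, however, under every local alternative, and in an exponential family these means determine the whole conditional distribution.

\begin{theorem}\label{thm:power}
Fix $\alpha\in(0,1)$, $\kappa\geq1$ and $B>0$. As $n\to\infty$,
$$ \Ex_\beta\varphi^*-\Phi\big(\beta\sqrt{\cJ}-z_\alpha\big)\longrightarrow0, $$
uniformly over all $\Sigma$ with condition number at most $\kappa$, all $x\neq0$, and all $\beta>0$ with $\beta^2\cI\leq B$.
\end{theorem}
\begin{proof}
Consider any sequence of such $(\Sigma,x,\beta)$. Rescaling $Y$, and then replacing $x$ by $\beta x$, reduces the problem to $2I\preceq\Sigma\preceq2\kappa I$, $\beta=1$ and $\cI\leq B$. It suffices to treat subsequences along which $\cJ$ has a limit $J$.

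Both $|u|$ and $|x|$ are bounded, so Proposition \ref{prop:additive} applies under $\Prob_t=N(tx,\Sigma)$ for each fixed real $t$. Let $\Pi_d^t$ be the projection in $L^2(\Prob_t)$, and put $\cJ_d=\Var_0(L-\Pi_d^0L)$. Since $\Ex_0\Var_0(L\mid\cT)\leq\cJ\leq\cJ_d$,
\begin{equation}\label{eq:Jd}
0\leq\cJ_d-\cJ\leq\Ex_0\big(\Ex_0[L\mid\cT]-\Pi_d^0L\big)^2.
\end{equation}

Fix $d$ and $t$. Let $T=(T_1,\ldots,T_d)\T$ and $c=\Cov_0(T,L)$, so that $c_k=n^{-1/2}\sum_ix_i\Ex_0[kY_i^{k-1}]$. By the binomial theorem, $T_k(Y+tx)-T_k(Y)$ is the sum of $tn^{-1/2}\sum_ix_ikY_i^{k-1}$ and a remainder of norm $O(n^{-1/2}\sum_ix_i^2)$. The first term has mean $tc_k$ under $\Prob_0$, and variance $O(1/n)$ by Lemma \ref{lem:mehler}. Hence, in $L^2(\Prob_0)$,
$$ T(Y+tx)=T(Y)+tc+o(1),\qquad L(Y+tx)=L(Y)+t\cI. $$
The covariance matrices of $(L,T)$ under $\Prob_t$ and $\Prob_0$ thus differ by $o(1)$. By (\ref{eq:gram}), the coefficients $b_t$ of the regression of $L$ on $T$ under $\Prob_t$ are bounded and satisfy $b_t=b_0+o(1)$. Since $\cJ_d=\cI-b_0\T c$, it follows that in $L^2(\Prob_0)$
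\begin{equation}\label{eq:shift}
\Pi_d^tL=t\cI+b_t\T(T-\Ex_tT)=\Pi_d^0L+t\cJ_d+o(1).
\end{equation}

For every event $E$, the Cauchy--Schwarz inequality gives $\Prob_0(E)^2\leq e^{t^2B}\Prob_t(E)$, and the same holds with the two measures exchanged. Convergence in probability therefore means the same under both. Combining Proposition \ref{prop:additive} with (\ref{eq:Jd}) and (\ref{eq:shift}), and letting first $n$ and then $d$ tend to infinity, gives
\begin{equation}\label{eq:deriv}
\Ex_t[L\mid\cT]-\Ex_0[L\mid\cT]\longrightarrow tJ\quad\text{in }\Prob_0\text{-probability}.
\end{equation}

Put $L^\circ=L-\Ex_0[L\mid\cT]$ and $\Lambda(t)=\log\Ex_0[e^{tL^\circ}\mid\cT]$. The left side of (\ref{eq:deriv}) is $\Lambda'(t)$, which is non-decreasing in $t$. Realize the null samples for all $n$ on one probability space. Every subsequence has a further subsequence along which, almost surely, (\ref{eq:deriv}) holds for all rational $t$. By monotonicity it then holds locally uniformly, so $\Lambda(t)\to t^2J/2$ for all $t$.

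Under $\Prob_1$, the conditional cumulant generating function of $L^\circ$ is $\Lambda(1+t)-\Lambda(1)$. By the continuity theorem for moment generating functions, the conditional law of $L^\circ$ tends to $N(0,J)$ under $\Prob_0$ and to $N(J,J)$ under $\Prob_1$. If $J>0$, the critical value for $L^\circ$ tends to $z_\alpha\sqrt J$, and
$$ \Ex_1[\varphi^*\mid\cT]\longrightarrow\Phi(\sqrt J-z_\alpha). $$
If $J=0$, the $\chi^2$-divergence $e^{\Lambda(2)-2\Lambda(1)}-1$ between the two conditional laws of $Y$ tends to zero. The conditional power then tends to $\alpha$, so the same formula holds.

Along the whole sequence, this convergence holds in $\Prob_0$-probability and hence in $\Prob_1$-probability. Bounded convergence completes the proof.
\end{proof}

Taking $k$ independent copies of a design $(x,\Sigma)$ preserves the condition number and multiplies both $\cI$ and $\cJ$ by $k$. By Theorem \ref{thm:power}, $\cJ/\cI$ is therefore the Pitman efficiency of $\varphi^*$. To match the power of the Neyman--Pearson test, it needs asymptotically $\cI/\cJ$ times as many copies.

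\begin{corollary}\label{cor:equal}
The equality $\cJ=\cI$ holds if and only if $\sum_{i:\sigma_i=\sigma}x_i=0$ for every $\sigma$. In particular, under the assumptions of Theorem \ref{thm:power}, if $\Sigma$ has constant diagonal and $\sum_ix_i=0$, then the powers of $\varphi^*$ and of the Neyman--Pearson test differ by $o(1)$.
\end{corollary}
\begin{proof}
The equality holds exactly when $L$ is uncorrelated with every $\sum_ih(Y_i)$. Since $\Ex_0[L\mid Y_i]=x_iY_i/\sigma_i^2$, the covariance is $\sum_ix_i\sigma_i^{-2}\Ex_0[Y_ih(Y_i)]$. The coefficient of $x_i$ depends only on $\sigma_i$, so the condition is sufficient. Conversely, the choices $h(y)=y^{2k+1}$ give $\sum_ix_i\sigma_i^{2k}=0$ for all $k\geq0$, and the condition follows by polynomial interpolation.
\end{proof}

The corollary covers mixed models whose relationship matrix has constant diagonal, as well as stationary errors, provided the condition number stays bounded.

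\section{Worst-Case Efficiency}

Some restriction on $x$ is needed for a positive bound. If $x=\Sigma\mathbf 1$, then $L$ is symmetric and $\cJ=0$, even in the exchangeable case. As in the classical theory, the covariate is taken to be centered.

\begin{definition}
For $\kappa>1$, let $e(\kappa)$ be the infimum of $\cJ/\cI$ over all $n\geq2$, all $\Sigma$ with condition number at most $\kappa$, and all $x\neq0$ with $\sum_ix_i=0$.
\end{definition}

\subsection{Lower Bounds}

Rescale so that $I\preceq\Sigma\preceq\kappa I$, and put $\varrho=(\kappa-1)/(\kappa+1)$. Two bounds on entrywise powers are required. The second is of Kantorovich type; see \cite{Matharu} for other inequalities of this kind for entrywise products.

\begin{lemma}\label{lem:hadamard}
For $k\geq2$:
\begin{itemize}
\item[a)] $R^{\circ k}\succeq\diag\big(1-(1-\sigma_i^{-2})^k\big)$.
\item[b)] $R^{\circ k}\succeq(1-\varrho^{k-1})I$.
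\end{itemize}
\end{lemma}
\begin{proof}
If a correlation matrix $G$ satisfies $G\succeq\diag(d_i)$, then by the Schur product theorem
\begin{equation}\label{eq:schur}
G^{\circ j}-\diag\big(1-(1-d_i)^j\big)=\big(G-\diag(d_i)\big)^{\circ j}\succeq0.
\end{equation}
Since $\Sigma\succeq I$ gives $R\succeq\diag(\sigma_i^{-2})$, this proves a).

For b), let $c\in\mathbb{R}^n$ and $D=\diag(c_i/\sigma_i^2)$. Let $D_{ab}$ be the entries of $D$ in an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_a$. Then
$$ c\T R^{\circ2}c=\tr(D\Sigma D\Sigma)=\sum_{a,b}\lambda_a\lambda_bD_{ab}^2\geq(1-\varrho^2)\sum_{a,b}\Big(\frac{\lambda_a+\lambda_b}2\Big)^2D_{ab}^2. $$
The last sum is the squared Frobenius norm of $(D\Sigma+\Sigma D)/2$, whose diagonal in the original basis is $c$. Thus $R^{\circ2}\succeq(1-\varrho^2)I$. By (\ref{eq:schur}), $R^{\circ2j}\succeq(1-\varrho^{2j})I$, and entrywise multiplication by $R$ gives the same bound for $R^{\circ(2j+1)}$.
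\end{proof}

The efficiency is small only if a single function $h$ is nearly linear under each marginal law, with slopes that differ between coordinates. This is ruled out by comparing every slope with one fixed average of $h'$.

Let $\omega$ be either a smooth probability density with compact support or a centered normal density with variance less than two. For $1\leq\sigma^2\leq\kappa$, let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and put $\omega_j=\omega_j(\sigma)=\int H_j(y/\sigma)\omega(y)\,dy$. The functions $\omega/\phi_\sigma$ and $-\omega'/\phi_\sigma$ belong to $L^2(\phi_\sigma)$. Their $j$-th Hermite coefficients are $\omega_j$ and $\sqrt j\,\omega_{j-1}/\sigma$ respectively, the latter being zero for $j=0$. Hence
\begin{equation}\label{eq:parseval}
\sum_{j\geq0}\omega_j^2=\int\frac{\omega^2}{\phi_\sigma},\qquad\sum_{j\geq0}\frac{(j+1)\omega_j^2}{\sigma^2}=\int\frac{(\omega')^2}{\phi_\sigma}.
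\end{equation}
Define
$$ \Gamma_1(\sigma)=\sum_{j\geq1}\frac{(j+1)\omega_j^2}{\sigma^2\big(1-(1-\sigma^{-2})^{j+1}\big)},\qquad\Gamma_2(\sigma)=\sum_{j\geq1}\frac{(j+1)\omega_j^2}{\sigma^2(1-\varrho^j)}. $$

\begin{lemma}\label{lem:dual}
Let $\Gamma>0$. Then $e(\kappa)\geq1/(1+\kappa\Gamma)$ if one of the following holds throughout $1\leq\sigma^2\leq\kappa$:
$$ \text{a)}\quad\Gamma_1(\sigma)\leq\Gamma;\qquad\qquad\text{b)}\quad\frac1{2\Gamma_1(\sigma)}+\frac1{2\Gamma_2(\sigma)}\geq\frac1\Gamma. $$
\end{lemma}
\begin{proof}
Given $h$, expand it for each $i$ as
$$ h(y)=c_{0i}+a_iy+\sum_{k\geq2}c_{ki}H_k(y/\sigma_i). $$
Write $|v|_\Sigma^2=v\T\Sigma v$. By Lemma \ref{lem:mehler},
$$ \Var_0\Big(L-\sum_ih(Y_i)\Big)=|u-a|_\Sigma^2+\Delta,\qquad\Delta=\sum_{k\geq2}c_k\T R^{\circ k}c_k. $$
The number $\ell=-\int h\omega'$ does not depend on $i$, and Parseval's identity in $L^2(\phi_{\sigma_i})$ gives
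$$ \ell-a_i=\sum_{k\geq2}c_{ki}\,\frac{\sqrt k\,\omega_{k-1}(\sigma_i)}{\sigma_i}. $$
By the Cauchy--Schwarz inequality, $(\ell-a_i)^2\leq\Gamma_s(\sigma_i)\Delta_{si}$ for $s=1,2$, where
$$ \Delta_{1i}=\sum_{k\geq2}\big(1-(1-\sigma_i^{-2})^k\big)c_{ki}^2,\qquad\Delta_{2i}=\sum_{k\geq2}(1-\varrho^{k-1})c_{ki}^2. $$
Lemma \ref{lem:hadamard} shows that $\sum_i\Delta_{si}\leq\Delta$ for both values of $s$. Under either hypothesis, therefore, $|a-\ell\mathbf 1|^2\leq\Gamma\Delta$.

Centering means that $\mathbf 1\T\Sigma u=0$. Consequently
$$ \sqrt{\cI}=|u|_\Sigma\leq|u-\ell\mathbf 1|_\Sigma\leq|u-a|_\Sigma+\sqrt{\kappa\Gamma\Delta}\leq\sqrt{(1+\kappa\Gamma)\big(|u-a|_\Sigma^2+\Delta\big)}. $$
Taking the infimum over $h$ gives $\cI\leq(1+\kappa\Gamma)\cJ$.
\end{proof}

\begin{proposition}\label{prop:lower}
The following bounds hold, the first two for every $\kappa>1$:
\begin{itemize}
\item[a)] $e(\kappa)\geq1/(\kappa^{3/2}-\kappa+1)$.
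\item[b)] $e(\kappa)\geq1/\big(1+\kappa[(1-\varrho^2)^{-3/2}-1]\big)$.
\item[c)] $e(\kappa)\geq(2/\sqrt\pi-o(1))\,\kappa^{-3/2}\sqrt{\log\kappa}$ as $\kappa\to\infty$.
\end{itemize}
\end{proposition}
\begin{proof}
First let $\omega$ be the $N(0,\tau^2)$ density, and put $\lambda=\tau^2/\sigma^2-1$ and $\delta=1-\sigma^{-2}$. The generating function of the Hermite polynomials shows that $\omega_j=0$ for odd $j$, and that $\omega_{2j}^2=\binom{2j}j4^{-j}\lambda^{2j}$. Thus
$$ \Gamma_1(\sigma)=\sum_{j\geq1}\binom{2j}j\frac{\lambda^{2j}}{4^j}\cdot\frac{2j+1}{1+\delta+\cdots+\delta^{2j}}. $$

For a), take $\tau=1$, so that $\lambda=-\delta$. By the inequality of arithmetic and geometric means, $1+\delta+\cdots+\delta^{2j}\geq(2j+1)\delta^j$. Hence
$$ \Gamma_1(\sigma)\leq(1-\delta)^{-1/2}-1=\sigma-1\leq\sqrt\kappa-1. $$
For b), take $\tau^2=1+\varrho$, so that $|\lambda|\leq\varrho$. Bounding the last denominator below by one gives $\Gamma_1(\sigma)\leq(1-\varrho^2)^{-3/2}-1$. In both cases Lemma \ref{lem:dual} a) applies.

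For c), both parts of Lemma \ref{lem:hadamard} are used. Note that $1-\sigma^{-2}\leq e^{-1/\sigma^2}$, that $\varrho\leq e^{-2/\kappa}$, and that $1/(1-e^{-s})\leq1+1/s$ for $s>0$. Together with (\ref{eq:parseval}), these give
\begin{equation}\label{eq:gammas}
\Gamma_1(\sigma)\leq\int\frac{\omega^2+(\omega')^2}{\phi_\sigma},\qquad\Gamma_2(\sigma)\leq\int\frac{(\omega')^2}{\phi_\sigma}+\frac\kappa{2\sigma^2}\sum_{j\geq1}\Big(1+\frac1j\Big)\omega_j^2.
\end{equation}
Fix a smooth probability density $\omega_*$ supported in $[-1,1]$, and put
$$ \nu=\int\omega_*^2,\qquad t=\sqrt{\log(\kappa/8)},\qquad\omega(y)=\frac1t\,\omega_*\Big(\frac yt\Big),\qquad\Gamma_0=\frac{\nu\sqrt{\pi\kappa}}t. $$
Then $\int\omega^2=\nu/t$ and $\int(\omega')^2=O(t^{-3})$. On the support of $\omega$,
$$ 1/\phi_\sigma\leq\sqrt{2\pi}\,\sigma e^{t^2/(2\sigma^2)}. $$
The terms $o(1)$ below are uniform in $\sigma$ as $\kappa\to\infty$.

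Suppose that $1\leq\sigma^2\leq\kappa/8$. The logarithm of $\sigma e^{t^2/(2\sigma^2)}$ is convex in $\log\sigma$, so its maximum occurs at an endpoint. Both endpoints give $(1+o(1))\sqrt{\kappa/8}$. By (\ref{eq:gammas}), $2\Gamma_1(\sigma)\leq(1+o(1))\Gamma_0$.

Suppose instead that $\kappa/8\leq\sigma^2\leq\kappa$, and put $z=\sigma\sqrt{2/\kappa}\in[1/2,\sqrt2]$. Now
$$ \sum_{j\geq0}\omega_j^2\leq(1+o(1))\,z\Gamma_0,\qquad\int\frac{(\omega')^2}{\phi_\sigma}=o(\Gamma_0). $$
For large $\kappa$ one has $t\leq\sigma$, so $|\omega_j|\leq\max_{[-1,1]}|H_j|$. For each fixed $k$, therefore, $\sum_{j\geq1}\omega_j^2/j\leq O(1)+k^{-1}\sum_j\omega_j^2$. Since $\Gamma_0\to\infty$, it follows that $\sum_{j\geq1}\omega_j^2/j=o(\Gamma_0)$. By (\ref{eq:gammas}),
$$ \Gamma_1(\sigma)\leq(1+o(1))\,z\Gamma_0,\qquad\Gamma_2(\sigma)\leq(1+o(1))\,z^{-1}\Gamma_0. $$

Since $z+z^{-1}\geq2$, hypothesis b) of Lemma \ref{lem:dual} holds in both ranges with $\Gamma=(1+o(1))\Gamma_0$. Hence
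$$ e(\kappa)\geq\frac{1-o(1)}{\nu\sqrt\pi}\,\frac{\sqrt{\log\kappa}}{\kappa^{3/2}}. $$
Finally, $\nu$ can be made arbitrarily close to $1/2$ by taking $\omega_*$ close to the uniform density.
\end{proof}

\subsection{Least Favorable Designs}

The proof of c) indicates where to look for equality. Some observations should have variance near $1$, and the others variance near $\kappa/2$, which corresponds to $z=1$. The latter will be arranged in negatively correlated pairs, so that odd functions of them nearly cancel.

Divide the observations into groups $G_0$ and $G_1$ of sizes $n_0$ and $n_1$, and divide $G_1$ into pairs. Under the null hypothesis, let
\begin{equation}\label{eq:design}
Y_i=\begin{cases}\xi_0+Z_i&\text{for }i\in G_0,\\ \xi_1\pm\eta_j+Z_i&\text{for the two members of the $j$-th pair of }G_1.\end{cases}
\end{equation}
All the effects are independent centered normal variables, with $\Var Z_i=1$, $\Var\eta_j=(\kappa-1)/2$ and $\Var\xi_s=(\kappa-1)/n_s$ for $s=0,1$.

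Then $\Sigma=I+(\kappa-1)Q$, where $Q$ is the orthogonal projection onto the span of the two group indicators and the within-pair contrasts. In particular, the condition number is at most $\kappa$. Let $x$ be any non-zero multiple of the centered indicator of $G_1$. Since $\Sigma x=\kappa x$, the Neyman--Pearson test simply compares the two group means.

\begin{proposition}\label{prop:upper}
In the design (\ref{eq:design}), let $n\to\infty$ with $n_1/n\to p=(\log\kappa)^{-1/4}$. Then, as $\kappa\to\infty$,
$$ \limsup_{n\to\infty}\frac{\cJ}{\cI}\leq\Big(\frac2{\sqrt\pi}+o(1)\Big)\frac{\sqrt{\log\kappa}}{\kappa^{3/2}}. $$
\end{proposition}
\begin{proof}
Let $t=\sqrt{\log\kappa}$ and $f(y)=\max(-t,\min(y,t))$. Put $a_i=\Prob_0(|Y_i|<t)$, and let $r_s$ be its common value on $G_s$. The marginal variances in the two groups tend to $1$ and $(\kappa+1)/2$, so
\begin{equation}\label{eq:tails}
\lim_n(1-r_0)\leq e^{-t^2/2}=\kappa^{-1/2},\qquad\lim_nr_1\leq\frac{2t}{\sqrt{\pi\kappa}}.
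\end{equation}
The efficiency does not depend on the scale or sign of $x$. It may therefore be assumed that $u=a-\bar a\mathbf 1$, where $\bar a$ is the mean of the $a_i$. Then
$$ \cI=\kappa\,\frac{n_0n_1}n\,(r_0-r_1)^2. $$

For $h(y)=f(y)-\bar ay$,
$$ D:=\sum_ih(Y_i)-L=\sum_i\big(f(Y_i)-a_iY_i\big). $$
Each summand is an odd function of $Y_i$. Given $\eta=(\eta_j)$, the summands in $G_0$ therefore have mean zero, and the two summands of each pair have opposite means. Thus $\Ex_0[D\mid\eta]=0$. The Poincar\'e inequality in $(\xi_0,\xi_1,Z)$, applied given $\eta$, yields
$$ \Ex_0D^2\leq\sum_i\Var_0 1_{\{|Y_i|<t\}}+\sum_{s=0,1}\frac{\kappa-1}{n_s}\Var_0\sum_{i\in G_s}1_{\{|Y_i|<t\}}. $$
By Lemma \ref{lem:mehler}, the last variance is at most $\kappa n_s$. Hence
$$ \cJ\leq n_0(1-r_0)+n_1r_1+2\kappa^2. $$
Dividing by $\cI$ and using (\ref{eq:tails}) gives
$$ \limsup_n\frac{\cJ}{\cI}\leq\frac{1+o(1)}{\kappa^{3/2}}\Big(\frac1p+\frac{2t}{(1-p)\sqrt\pi}\Big). $$
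Since $p\to0$ and $1/p=o(t)$, the result follows.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\kappa>1$, $e(\kappa)\geq\kappa^{-3/2}$. Moreover,
\begin{align*}
e(\kappa)&=\Big(\frac2{\sqrt\pi}+o(1)\Big)\frac{\sqrt{\log\kappa}}{\kappa^{3/2}}&&\text{as }\kappa\to\infty,\\
e(\kappa)&=1-\Big(\frac38+o(1)\Big)(\kappa-1)^2&&\text{as }\kappa\to1.
\end{align*}
\end{theorem}
\begin{proof}
The first statement follows from Proposition \ref{prop:lower} a). The second follows from Proposition \ref{prop:lower} c) and Proposition \ref{prop:upper}.

As $\kappa\to1$, Proposition \ref{prop:lower} b) gives $1-e(\kappa)\leq(3/2+o(1))\varrho^2$. For the reverse inequality, take $n=2$, $\Sigma=\diag(1+\varrho,1-\varrho)$ and $x=(1,-1)\T$. Let $G=\sum_i(Y_i^3-3Y_i)$. Then
$$ \Cov_0(L,G)=3\sum_ix_i(\sigma_i^2-1)=6\varrho, $$
while $\cI\to2$ and $\Var_0G\to12$. Regressing $L$ on $G$ shows that
$$ 1-\frac{\cJ}{\cI}\geq\frac{36\varrho^2}{\cI\Var_0G}=\Big(\frac32+o(1)\Big)\varrho^2. $$
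Since $\varrho\sim(\kappa-1)/2$, the proof is complete.
\end{proof}

By Theorem \ref{thm:power} and the optimality of $\varphi^*$, the upper bounds apply to every generalized permutation test on independent copies of these designs, however it is computed. The lower bounds show that mild departures from exchangeability are inexpensive. For example, Proposition \ref{prop:lower} b) gives $e(2)>0.72$.

\end{document}
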